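# A SHORT ANALYSIS OF THE IMPROVED SYMMETRIC SOR METHOD FOR AUGMENTED SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of the theorems of Salkuyeh, Shamsi and Sadeghi on the improved symmetric SOR (ISSOR) method. When the preconditioned Schur complement has positive eigenvalues, their convergence interval is shown to be exact. When these eigenvalues are at least 1/2, we obtain their optimum relaxation parameter and their formula for the spectral radius, with one sign corrected. The last hypothesis is also weakened.

2010 *Mathematics Subject Classification.* 65F10.

*Key words and phrases.* Augmented system, ISSOR, convergence, optimum relaxation parameter.

## 1. Introduction

Let $A\in\mathbb R^{m\times m}$ be symmetric positive definite, and let $B\in\mathbb R^{m\times n}$, $m\ge n$, have rank $n$. We are concerned with the augmented system

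$$
\begin{pmatrix}A&B\\ B^T&0\end{pmatrix}\begin{pmatrix}x\\ y\end{pmatrix}=\begin{pmatrix}b\\ q\end{pmatrix}. \tag{1.1}
$$

Such systems occur in constrained optimization and in mixed finite element methods.

Golub, Wu and Yuan [4] studied SOR-like methods for (1.1), and Bai, Parlett and Wang [1] added a second parameter to obtain the GSOR method. Symmetric versions are due to Darvishi and Hessari [3] and to Wu, Huang and Zhao [12]. Louka and Missirlis [8], Huang and Zhou [7] and Hadjidimos [5] compared families of methods with several parameters and found that many of them have the same optimal convergence factor.

Salkuyeh, Shamsi and Sadeghi [10] introduced the ISSOR method. They gave an eigenvalue relation, a convergence interval and the optimum parameter [10, Theorems 1–3]. Their analysis multiplies out the two sweeps, eliminates part of an eigenvector, applies a root criterion from [13], and studies how a threshold for complex roots varies with the eigenvalue. The optimum is then located by analogy with Varga's tangent construction [11, pp. 110–111], which is also used in [8]. We know of no other proof of these theorems.

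Here all three theorems are proved from the definition of the method, by means of three observations.

- With the parameter $t=2\omega/(2-\omega)$ and the half-step value of $x$ as an unknown, the eigenvalue problem can be read off from the sweeps. No matrices have to be multiplied out.
- The inequality $\beta^2\le\beta$ for $0\le\beta\le1$ shows that, under the hypothesis of [10, Theorem 3], only the largest eigenvalue of the preconditioned Schur complement matters.
- As a function of $t$, the spectral radius then consists of two pieces whose monotonicity is evident. No tangent construction or differentiation is required.

Some of the ingredients are classical. Sharing work between the halves of a symmetric sweep is familiar from SSOR [2] and from the leapfrog form of the Störmer–Verlet scheme [6]. The use of a family of quadratics whose roots have a fixed product goes back to SOR theory [13] and to the heavy-ball method [9].

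Section 2 describes the method and treats its convergence, and Section 3 treats the optimum parameter. Theorems 1–3 are numbered as in [10]. Section 4 contains two exact examples, and Section 5 concludes.

## 2. The ISSOR method and its convergence

Fix a nonsingular symmetric matrix $Q\in\mathbb R^{n\times n}$. After the second block row of (1.1) is negated, the coefficient matrix equals $\mathcal D-\mathcal A_l-\mathcal A_u$, where

$$
\mathcal D=\begin{pmatrix}A&0\\0&Q\end{pmatrix},\qquad
\mathcal A_l=\begin{pmatrix}-\frac12A&0\\ B^T&\frac12Q\end{pmatrix},\qquad
\mathcal A_u=\begin{pmatrix}\frac12A&-B\\0&\frac12Q\end{pmatrix}.
$$

For real $\omega\ne\pm2$ and $\mathcal C=(b^T,-q^T)^T$, the ISSOR method of [10] is

$$
\begin{aligned}
(\mathcal D-\omega\mathcal A_l)z^{(k+\frac12)}&=[(1-\omega)\mathcal D+\omega\mathcal A_u]z^{(k)}+\omega\mathcal C,\\
(\mathcal D-\omega\mathcal A_u)z^{(k+1)}&=[(1-\omega)\mathcal D+\omega\mathcal A_l]z^{(k+\frac12)}+\omega\mathcal C.
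\end{aligned} \tag{2.1}
$$

Its iteration matrix is denoted by $\mathcal J_\omega$. The method converges from every initial vector exactly when the spectral radius $\rho(\mathcal J_\omega)$ is less than one. Put

$$
E=A^{-1}B,\qquad F=Q^{-1}B^T,\qquad S=FE=Q^{-1}B^TA^{-1}B,
$$

$$
t=\frac{2\omega}{2-\omega},\qquad c=\frac{1-t}{1+t}=\frac{2-3\omega}{2+\omega}.
$$

Note that $t\ne-1$. Also, $t>0$ if and only if $0<\omega<2$, and on this interval $\omega=2t/(2+t)$ increases with $t$.

**Theorem 1.** *Let $\omega\ne\pm2$. The eigenvalues of $\mathcal J_\omega$ are the roots of the polynomials*

$$
p_\mu(\lambda)=(1+t)\lambda^2-2(1-2t^2\mu)\lambda+(1-t), \tag{2.2}
$$

*where $\mu$ runs over the eigenvalues of $S$, together with $c$ if $m>n$.*

*Proof.* Take $\mathcal C=0$ in (2.1), and let the two sweeps send $(x,y)$ to $(v,w)$ and then to $(x',y')$. Divided by $1-\omega/2$, the four block equations read

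$$
(1+t)v=x-tEy,\qquad w=y+tFv,\qquad y'=w+tFv,\qquad x'=(1-t)v-tEy'.
$$

By the first equation, we may use $(v,y)$ as coordinates in place of $(x,y)$. Write $a=(1+t)\lambda-(1-t)$. In these coordinates, the conditions $x'=\lambda x$ and $y'=\lambda y$ become

$$
\begin{pmatrix}aI&2t\lambda E\\-2tF&(\lambda-1)I\end{pmatrix}\begin{pmatrix}v\\y\end{pmatrix}=0.
$$

If $\mu_1,\dots,\mu_n$ are the eigenvalues of $S$, the determinant of this matrix is

$$
a^{m-n}\det\big(a(\lambda-1)I+4t^2\lambda S\big)=a^{m-n}\prod_{j=1}^n p_{\mu_j}(\lambda).
$$

This follows by block elimination when $a\neq0$, that is, when $\lambda\ne c$, and by continuity at $\lambda=c$. □

**Remark 1.** Multiplied by $(2-\omega)^2$, the equation $p_\mu(\lambda)=0$ is the relation of [10, Theorem 1],

$$
(\lambda-1)(2-\omega)\big((2-3\omega)-(2+\omega)\lambda\big)=16\omega^2\lambda\mu .
$$

The converse stated there also follows. If $\lambda\ne1,c$ is an eigenvalue of $\mathcal J_\omega$, the left side is nonzero, so the relation has a single solution $\mu$. This solution is nonzero, and by Theorem 1 it is an eigenvalue of $S$.

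From now on the eigenvalues of $S$ are assumed to be real and positive. The smallest is denoted by $\mu_0$ and the largest by $\rho$.

**Theorem 2.** *If the eigenvalues of $S$ are positive, the ISSOR method converges if and only if*

$$
0<\omega<\frac{2}{1+2\sqrt\rho}.
$$

*Proof.* The condition says that $t>0$ and $t^2\rho<1$. The roots of $p_\mu$ have product $c$, and $|c|<1$ exactly when $t>0$. So $t>0$ is necessary, and we assume it. Rearrange (2.2) as

$$
p_\mu(\lambda)=(1-t^2\mu)(\lambda-1)^2+t(\lambda^2-1)+t^2\mu(\lambda+1)^2 .
$$

If $t^2\rho<1$, this is positive for every real $\lambda$ with $|\lambda|\ge1$, while nonreal roots have modulus $\sqrt c<1$. Hence $\rho(\mathcal J_\omega)<1$ by Theorem 1. If $t^2\rho\ge1$, then $p_\rho(-1)\le0$, so $p_\rho$ has a root in $(-\infty,-1]$. □

## 3. The optimum relaxation parameter

**Theorem 3.** *Suppose that $\mu_0\ge\frac12$, and set*

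$$
\omega_{opt}=\frac{2\sqrt{4\rho-1}}{4\rho+\sqrt{4\rho-1}}.
$$

*Then*

$$
\rho(\mathcal J_\omega)=
\begin{cases}
\sqrt{\dfrac{2-3\omega}{2+\omega}},&0<\omega\le\omega_{opt},\\[3mm]
\dfrac{8\omega^2\rho-(2-\omega)^2+2\omega\sqrt{(2-\omega)^2(1-4\rho)+16\omega^2\rho^2}}{4-\omega^2},&\omega_{opt}\le\omega<2.
\end{cases} \tag{3.1}
$$

*The spectral radius is minimized at $\omega_{opt}$ and nowhere else, and*

$$
\rho(\mathcal J_{\omega_{opt}})=\sqrt{\frac{2\rho-\sqrt{4\rho-1}}{2\rho+\sqrt{4\rho-1}}}. \tag{3.2}
$$

*Proof.* Let $t>0$, and put $\beta_\mu=1-2t^2\mu$ and $\Delta_\mu=\beta_\mu^2-(1-t^2)$. The larger of the moduli of the roots of $p_\mu$ is

$$
r_\mu=\sqrt c\quad\text{if }\Delta_\mu\le0,\qquad\quad
r_\mu=\frac{|\beta_\mu|+\sqrt{\Delta_\mu}}{1+t}\quad\text{if }\Delta_\mu\ge0.
$$

For fixed $t$, this is a nondecreasing function of $|\beta_\mu|$. Since the roots have product $c$, we always have $r_\mu\ge\sqrt{|c|}\ge|c|$.

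Let $\frac12\le\mu\le\rho$. If $\beta_\mu\ge0$, then

$$
\beta_\mu^2\le\beta_\mu\le1-t^2,
$$

so $r_\mu=\sqrt c\le r_\rho$. If $\beta_\mu<0$, then $|\beta_\mu|\le|\beta_\rho|$, and again $r_\mu\le r_\rho$. By Theorem 1, therefore, $\rho(\mathcal J_\omega)=r_\rho$.

Now

$$
\Delta_\rho=4\rho^2t^2(t^2-t_*^2),\qquad\text{where}\quad t_*=\frac{\sqrt{4\rho-1}}{2\rho}.
$$

For $t\ge t_*$ we have $\beta_\rho\le1-2t_*^2\rho=\frac1{2\rho}-1\le0$. Thus

$$
\rho(\mathcal J_\omega)=
\begin{cases}
\sqrt{\dfrac{1-t}{1+t}},&0<t\le t_*,\\[3mm]
2\rho\,\dfrac{t}{1+t}\Big(t+\sqrt{t^2-t_*^2}\Big)-\dfrac1{1+t},&t\ge t_*.
\end{cases}
$$

The first expression is strictly decreasing in $t$. The second is strictly increasing, because $t/(1+t)$ and $t+\sqrt{t^2-t_*^2}$ are positive and increasing, while $1/(1+t)$ is decreasing. So $t_*$ is the only minimizer among $t>0$. The minimum is less than one, so by Theorem 2 no other real parameter competes with it. Substituting $t=2\omega/(2-\omega)$ gives $\omega_{opt}$, (3.1) and (3.2). □

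**Remark 2.** In [10, Theorem 3], the second line of (3.1) appears with $(2-\omega)^2-8\omega^2\rho$ in place of $8\omega^2\rho-(2-\omega)^2$. That term must be read in absolute value, since otherwise the expression is negative at $\omega_{opt}$ whenever $\rho>\frac12$ (see Example 1). With this correction, Theorem 3 contains all the assertions of [10, Theorem 3].

The next result is not needed above. It shows how far the hypothesis $\mu_0\ge\frac12$ can be relaxed.

**Theorem 4.** *Suppose that $\mu_0>0$ and $\rho\ge\frac12$. The conclusions of Theorem 3 hold if and only if*

$$
\frac1{\mu_0}+\frac1\rho\le4. \tag{3.3}
$$

*Proof.* Apart from $\rho\ge\frac12$, the preceding proof used the hypothesis on $\mu_0$ only to show that $r_\mu\le r_\rho$. Direct expansion gives

$$
\frac{\Delta_\rho}{\rho^2}-\frac{\Delta_\mu}{\mu^2}
=t^2\Big(\frac1\mu-\frac1\rho\Big)\Big(4-\frac1\mu-\frac1\rho\Big).
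$$

Under (3.3), the right side is nonnegative for $\mu_0\le\mu\le\rho$. Hence either $\Delta_\mu\le0$ or $0<\Delta_\mu\le\Delta_\rho$, and in both cases $r_\mu\le r_\rho$.

If (3.3) fails, then $\mu_0<\rho$, and the right side is negative for $\mu=\mu_0$. At $t=t_*$ we have $\Delta_\rho=0$, so $\Delta_{\mu_0}>0$. Then $r_{\mu_0}>\sqrt c$, and (3.2) is false. □

## 4. Examples

In both examples $\rho=\frac54$, so that $t_*=\frac45$, the parameter of Theorem 3 is $\omega=\frac47$, and the right side of (3.2) is $\frac13$.

**Example 1.** Take $m=n=1$, $A=B=1$ and $Q=\frac45$. Then

$$
\mathcal J_{4/7}=\begin{pmatrix}-\frac79&-\frac8{45}\\[1mm] \frac{10}9&\frac19\end{pmatrix}
$$

has the double eigenvalue $-\frac13$. Both lines of (3.1) give $\frac13$. Without the correction in Remark 2, the second line would give $-\frac13$.

**Example 2.** Take $A=B=I_2$ and $Q=\operatorname{diag}(\frac45,\frac{16}5)$. Here $\mu_0=\frac5{16}<\frac12$, and (3.3) holds with equality. At $\omega=\frac47$, the polynomials (2.2) are $\frac15(3\lambda\pm1)^2$, so the spectral radius is $\frac13$, as Theorem 4 predicts.

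For $Q=\operatorname{diag}(\frac45,4)$, condition (3.3) fails. At the same $\omega$, the polynomial $p_{\mu_0}$ has the roots $\frac15$ and $\frac59$, and the spectral radius is $\frac59$.

## 5. Conclusion

In the half-step coordinates, the spectrum of the ISSOR iteration comes from a single block determinant. For a preconditioned Schur complement with positive eigenvalues, one rearrangement of the resulting quadratic gives the exact convergence interval. For $\mu_0\ge\frac12$, the optimum parameter follows from an explicit formula by inspection. The formulas remain valid under the weaker condition (3.3). We have not determined the optimum when that condition fails.

## References

[1] Z.-Z. Bai, B. N. Parlett and Z.-Q. Wang, *On generalized successive overrelaxation methods for augmented linear systems*, Numer. Math. **102** (2005), 1–38.

[2] V. Conrad and Y. Wallach, *A faster SSOR algorithm*, Numer. Math. **27** (1977), 371–372.

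[3] M. T. Darvishi and P. Hessari, *Symmetric SOR method for augmented systems*, Appl. Math. Comput. **183** (2006), 409–415.

[4] G. H. Golub, X. Wu and J.-Y. Yuan, *SOR-like methods for augmented systems*, BIT **41** (2001), 71–85.

[5] A. Hadjidimos, *On equivalence of optimal relaxed block iterative methods for the singular nonsymmetric saddle point problem*, Linear Algebra Appl. **522** (2017), 175–202.

[6] E. Hairer, C. Lubich and G. Wanner, *Geometric numerical integration illustrated by the Störmer–Verlet method*, Acta Numer. **12** (2003), 399–450.

[7] Z. Huang and X. Zhou, *On the minimum convergence factor of a class of GSOR-like methods for augmented systems*, Numer. Algorithms **70** (2015), 113–132.

[8] M. A. Louka and N. M. Missirlis, *A comparison of the extrapolated successive overrelaxation and the preconditioned simultaneous displacement methods for augmented linear systems*, Numer. Math. **131** (2015), 517–540; arXiv:1502.02280.

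[9] B. T. Polyak, *Some methods of speeding up the convergence of iteration methods*, USSR Comput. Math. Math. Phys. **4** (1964), no. 5, 1–17.

[10] D. K. Salkuyeh, S. Shamsi and A. Sadeghi, *An improved symmetric SOR iterative method for augmented systems*, Tamkang J. Math. **43** (2012), 479–490.

[11] R. S. Varga, *Matrix Iterative Analysis*, Prentice-Hall, Englewood Cliffs, NJ, 1962.

[12] S.-L. Wu, T.-Z. Huang and X.-L. Zhao, *A modified SSOR iterative method for augmented systems*, J. Comput. Appl. Math. **228** (2009), 424–433.

[13] D. M. Young, *Iterative Solution of Large Linear Systems*, Academic Press, New York, 1971.
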